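# A Logarithmic Phase Transition in Repeated Spectral Modularity Bisection under a Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Newman's spectral modularity method has a second phase transition, which appears when a network has three or more communities. Under a generic assortative stochastic block model, the method makes one correct split and then stops unless the signal-to-noise ratio exceeds $\tau_c\log n$. It therefore reports exactly two communities even when it operates far above the detectability limit. We determine the constant $\tau_c$ and show that, unlike the threshold $p^*=\sqrt{p_1p_2}$ for two communities, it depends on the community sizes. For three equal communities we obtain the limiting probability of success in closed form. We also show that a sufficiently large multiple of $\log n$ makes every round of the method exact. The results hold for edge densities of order $n^{-\epsilon}$, for every $\epsilon\in[0,1)$.

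## I. Introduction

The spectral modularity method [1,2] is a standard tool for community detection. It divides a network by the signs of an eigenvector, divides the parts again, and decides for itself when to stop. The first division is well understood. For two communities with internal edge probabilities $p_1,p_2$ and connecting probability $p$, Chen and Hero [3] located its phase transition at $p^*=\sqrt{p_1p_2}$, whatever the ratio of the community sizes. On a finer scale, Nadakuditi and Newman [4] found that it succeeds above a constant signal-to-noise ratio, and concluded that the method is optimal. This paper shows that neither the size independence nor the optimality survives the second division.

Let $A$ be the adjacency matrix of a graph on $n$ nodes, and let $B=A-A\mathbf 1\mathbf 1^TA/(\mathbf 1^TA\mathbf 1)$ be its modularity matrix. The generalized modularity matrix of a group of nodes $g$ is
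$$B^{(g)}_{ij}=B_{ij}-\delta_{ij}\sum_{l\in g}B_{il},\qquad i,j\in g. \tag{1}$$
The method starts with all nodes in one group. A group is final if $B^{(g)}$ has no positive eigenvalue. Otherwise the signs of a leading eigenvector propose a split $g=g_+\cup g_-$, with zero entries assigned arbitrarily. The split is accepted if it raises the modularity, that is, if
$$\mathbf 1_{g_+}^TB\,\mathbf 1_{g_-}<0. \tag{2}$$
In that case both parts are processed in the same way. If the split is rejected, $g$ is final. This is the algorithm of [1] without its optional vertex-moving stage.

We use a stochastic block model with a fixed number $k\ge3$ of communities $V_1,\dots,V_k$, where $|V_a|/n\to\pi_a>0$. Distinct nodes of $V_a$ and $V_b$ are joined independently with probability
$$p_{ab}=\rho+\frac{\theta}{n}K_{ab},\qquad \rho=\rho_0n^{-\epsilon},\quad \rho_0\in(0,1),\quad \epsilon\in[0,1).$$
The fixed symmetric matrix $K$ is assumed positive definite on vectors with zero sum. The signal-to-noise ratio is $\lambda^2=\theta^2/d$, where $\theta>0$ and $d=n\rho(1-\rho)$. Throughout,
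$$\frac{\lambda^2}{\log\log n}\to\infty,\qquad \frac{\lambda^2}{\log n}\to\tau\in[0,\infty). \tag{3}$$
Detection is easy in this range. Every pair of communities satisfies the condition $p_{ab}<\sqrt{p_{aa}p_{bb}}$ of [3], and clustering several eigenvectors at once labels all but $o(n)$ nodes correctly, as in [5]. For comparison, the threshold of [4] for $K=I$ and equal sizes is $\lambda=k$. Nevertheless, we prove that the method returns only two groups when $\tau$ is below an explicit positive constant.

This failure differs from the known ones. The resolution limit [6] and the poor first cuts that motivate multiway methods [7,8] occur even without noise. Localization of the first eigenvector [9,10] occurs in very sparse graphs. Here the graph may be dense, the first cut is correct, and a further cut may increase the modularity substantially. Recursive bipartitioning with adjacency or Laplacian eigenvectors is studied in [11,12], which give sufficient conditions for recovery. We know of no earlier threshold for the recursion (1)–(2).

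The cause is the diagonal term in (1). It is known that diagonal entries can control the extreme eigenvalues and eigenvectors of Laplacian-type matrices [13,14], and the successful side of this competition is analyzed for two equal communities in [15]. Two further problems arise here. The group $g$ is selected using the same edges that determine the diagonal, and this selection changes the threshold. Moreover, the method reads only signs, so we must determine the signs of a localized eigenvector where its entries are vanishingly small. We borrow the description of nodes by degree profiles from [16,17] and the leave-one-out technique from [18].

## II. Phase Transition Analysis

Write $\omega=\sqrt{\log n}$ and $\Theta=\omega\sqrt d$, so that $\theta/\Theta\to\sqrt\tau$. The letters $c,C$ denote positive constants that may change from line to line. A quantity is *negligible*, written $\mathsf{neg}$, if it is smaller than every fixed power of $1/\log n$. By (3), $e^{-c\lambda^2}$ is negligible. "With high probability" means with probability tending to one.

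The Euclidean and operator norms are denoted by $\|\cdot\|$, and $\circ$ is the entrywise product. On $\mathbb R^k$ we use $\langle f,f'\rangle=\sum_a\pi_af_af'_a$ and its norm $|\cdot|$. Vectors and matrices indexed by communities are identified with their block-constant versions indexed by nodes.

### A. The threshold

Define
$$\bar K_{ab}=K_{ab}-(K\pi)_a-(K\pi)_b+\pi^TK\pi,\qquad P_a=(\bar K_{ab})_{b\le k},\qquad (\mathcal Bf)_a=\langle P_a,f\rangle .$$
The operator $\mathcal B$ is the noiseless modularity matrix. It is self-adjoint and positive semidefinite, and its kernel consists of the constants. Let $\kappa>0$ be its largest eigenvalue.

For a set $S$ of communities, put $r_a=(\mathcal B\mathbf 1_S)_a$. The noiseless version of (1) is the operator $\mathcal M_S=\mathcal B|_{S\times S}-\operatorname{diag}(r)$ on $\mathbb R^S$, which annihilates constants. Let $\nu_S$ be its largest eigenvalue on the orthogonal complement of the constants, with $\nu_S=-1$ if $|S|=1$. Testing on a coordinate vector gives
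$$\max(\nu_S,0)+r_a\ge\pi_a\bar K_{aa}>0,\qquad a\in S. \tag{4}$$

Call $S$ *divisible* if $\nu_S>0$ is simple, its eigenvector has no zero entry, and the two sign classes satisfy $\langle\mathbf 1_{S_+},\mathcal B\mathbf 1_{S_-}\rangle<0$. For $S=\{a,b\}$ we have $\nu_S=-(\pi_a+\pi_b)\bar K_{ab}$, so divisibility is equivalent to $\nu_S>0$.

Let $x$ be a unit eigenvector of $\mathcal B$ for $\kappa$, and set
$$S=\{a:x_a>0\},\qquad w=\mathbf 1_S-\pi(S)\mathbf 1 .$$
Call $x$ *regular* if it has no zero entry, takes at least three values, and $\nu_S,\nu_{S^c}\neq0$. Then $x$ and $w$ are linearly independent, so we can fix $\zeta\in\mathbb R^k$ with $\langle\zeta,x\rangle=1$ and $\langle\zeta,w\rangle=-1$. If $\nu_S>0$, define
$$\mathcal W=\{z\in\mathbb R^k:\langle z,x\rangle\ge0,\ \langle z,w\rangle\le-\nu_S\},\qquad 
\tau^*(x)=\frac{2}{\min_{a\le k}\ \min_{z\in\mathcal W}|z-P_a|^2}. \tag{5}$$
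The wedge $\mathcal W$ is closed and nonempty. It contains no $P_a$: use (4) for $a\in S$, and $\langle P_a,x\rangle=\kappa x_a<0$ for $a\notin S$. Hence $0<\tau^*(x)<\infty$.

If $\nu_S<0$, put $\tau^*(x)=\infty$. The other side of the split corresponds to $-x$, and we set $\tau_c(x)=\min\{\tau^*(x),\tau^*(-x)\}$.

**Theorem 1.** *Suppose that $\kappa$ is simple and $x$ is regular. With high probability the first split is accepted, one of its parts $g$ differs from $g^0=\bigcup_{a\in S}V_a$ in $o(n)$ nodes, and the following hold.*

*(a) If $\tau<\tau^*(x)$, then $g$ is final.*

*(b) If $\tau>\tau^*(x)$ and $S$ is divisible, then $g$ is split according to $S_+$ and $S_-$, up to $o(n)$ nodes.*

*In particular, for $\tau<\tau_c(x)$ the method returns exactly two groups. For $k=3$ and $\tau>\tau_c(x)$, each community agrees with an output group up to $o(n)$ nodes.*

The two inequalities in (5) describe a node that the first split places in $g$, but whose diagonal entry in (1) exceeds the informative eigenvalue. The rest of this section makes this precise.

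### B. The first split

Let $W=A-\rho\mathbf 1\mathbf 1^T-(\theta/n)K$. Its entries above the diagonal are independent and centered. Its diagonal is deterministic and bounded by one. For $i\in V_a$, define the noise $\xi_i\in\mathbb R^k$ and the profile $z_i\in\mathbb R^k$ by
$$\xi_{i,b}=\frac{(W\mathbf 1_{V_b})_i}{\pi_b\Theta},\qquad z_i=\sqrt\tau P_a+\xi_i .$$
Thus $(Wf)_i=\Theta\langle\xi_i,f\rangle$ for $f\in\mathbb R^k$.

**Lemma 1.** *Each of the following holds with high probability.*

*(a) $\|W\|\le C\sqrt d$.*

*(b) For fixed $t,\delta>0$, at most $n^{1-t^2/2+\delta}$ nodes have $|\xi_i|\ge t$. At most $ne^{-c\omega}$ nodes have $|\xi_i|\ge\omega^{-1/2}$.*

*(c) A fixed open ball that meets $\{|\xi|<\sqrt2\}$ contains some $\xi_i$ from every community.*

**Lemma 2.** *Fix $\delta>0$ and put $\eta=\log^2n/\sqrt d$. With high probability, the following holds simultaneously for all $t\in[\delta\theta,\theta/\delta]$ and all $f\in\mathbb R^k$ with $\delta\le|f_a|\le1/\delta$. Let $Y=(I-W/t)^{-1}f$ and $g^0=\{i:f_i>0\}$, and let $g$ be any set with $\{Y>\eta\}\subseteq g\subseteq\{Y\ge-\eta\}$. Then*
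$$\|tY-tf-Wf\|_\infty\le \frac{C\Theta}{\lambda},\qquad \|W(\mathbf 1_g-\mathbf 1_{g^0})\|_\infty\le \frac{C\Theta}{\lambda},\qquad |g\triangle g^0|\le ne^{-c\lambda^2}.$$

These are proved in Appendices A and B. One further list of random estimates, Lemma 3, appears in Appendix C. With rational parameters, the three lemmas make countably many assertions. By diagonalization there are events $\Omega_n$, of probability tending to one, such that each assertion holds on $\Omega_n$ for all large $n$.

For the rest of this section we fix a sequence of graphs in $\Omega_n$, argue deterministically, and pass to subsequences freely. In particular, $\max_i|\xi_i|\le\sqrt2+o(1)$.

Let $\Pi=I-\mathbf 1\mathbf 1^T/n$ and $\Delta=\Pi A\mathbf 1$. Since $B=\Pi B\Pi$,
$$B=\Pi W\Pi+\frac\theta n\Pi K\Pi-\frac{\Delta\Delta^T}{\mathbf 1^TA\mathbf 1}=:W+R. \tag{6}$$
Here $\Delta-W\mathbf 1$ is block-constant, $\|\Delta\|_\infty\le C\Theta$, and $\mathbf 1^TA\mathbf 1\asymp nd$. It follows that
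$$\max_{i,j}|R_{ij}|\le \frac{C\Theta}{n},\qquad \Big\|B-\frac\theta n\bar K\Big\|=o(\theta). \tag{7}$$
It also follows that for fixed $f\in\mathbb R^k$, entrywise,
$$Bf=W\Pi f+\theta f'+O(\omega^2),\qquad\text{where } f'\in\mathbb R^k \text{ and } f'\to\mathcal Bf. \tag{8}$$

Let $y$ be a leading eigenvector of $B$ with $\|y\|=\sqrt n$. By (7), its eigenvalue is $\Lambda=(\kappa+o(1))\theta$. Since $y\perp\mathbf 1$, (6) shows that $Ry$ is a block-constant vector plus $\alpha W\mathbf 1$, with $\alpha=O(\omega/\sqrt d)$. Solving $(\Lambda-W)y=Ry$ gives
$$y=(I-W/\Lambda)^{-1}\hat x-\alpha\mathbf 1\qquad\text{for some }\hat x\in\mathbb R^k. \tag{9}$$
Therefore $\|y-\hat x\|=o(\sqrt n)$. By (7), every limit point of $\hat x$ is a unit eigenvector of $\mathcal B$ for $\kappa$.

From now on we assume only that $\hat x\to x$ with $x$ regular. In Theorem 1 this is arranged by the choice of sign of $y$. Let $g$ be the positive side of the split, and put $\hat r=B\mathbf 1_g$. Lemma 2 applies to (9), so $|g\triangle g^0|/n$ is negligible. Together with (7) and (8), it gives, uniformly over all nodes,
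$$\Lambda y_i=\Theta\big(\langle z_i,x\rangle+o(1)\big),\qquad \hat r_i=\Theta\big(\langle z_i,w\rangle+o(1)\big). \tag{10}$$
The first split is accepted because
$$\mathbf 1_g^TB\mathbf 1_{g^c}=-\theta n\big(\langle\mathbf 1_S,\mathcal B\mathbf 1_S\rangle+o(1)\big)<0 .$$

Let $\mu$ be the largest eigenvalue of $B^{(g)}$, and let $\psi$ be a unit eigenvector for it, extended by zero outside $g$. Then $0\le\mu\le C\Theta$ and
$$(\mu+\hat r_j)\psi_j=(B\psi)_j,\qquad j\in g. \tag{11}$$

### C. The splitting regime

Suppose that $\tau>\tau^*(x)$. Then every $\sqrt\tau P_a$ is at distance more than $\sqrt2$ from $\sqrt\tau\,\mathcal W$. If some $i\in g$ had $\langle z_i,w\rangle\le-\sqrt\tau\nu_S+\gamma$, then (10) would put $z_i+\gamma\zeta$ in $\sqrt\tau\,\mathcal W$. This is impossible for small fixed $\gamma>0$.

By (7), $\|\hat r-\theta r\|=o(\theta\sqrt n)$. Testing $B^{(g)}$ on the leading eigenvector of $\mathcal M_S$ therefore gives $\mu\ge(\nu_S-o(1))\theta$. Combining these facts,
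$$\mu+\hat r_j\ge c\theta\qquad\text{for all }j\in g. \tag{12}$$

Pass to a subsequence with $\mu/\theta\to\nu'\ge\nu_S$. By (7), $\sqrt nB\psi/\theta$ is within $o(\sqrt n)$ of a bounded block-constant vector. Also, $\hat r_j/\theta=r_a+o(1)$ for all but $o(n)$ nodes $j\in V_a$. Dividing (11) by $\mu+\hat r_j$ and using (12), we find along a further subsequence that
$$\|\sqrt n\psi-x'\|=o(\sqrt n),\qquad x'\in\mathbb R^S,\quad |x'|=1,\quad \mathcal M_Sx'=\nu'x'. \tag{13}$$
Hence $\nu'=\nu_S$. If $S$ is divisible, the proposed split agrees with $S_\pm$ up to $o(n)$ nodes, and (7) verifies (2). This proves Theorem 1(b).

For the assertion about $k=3$, consider a group $g'$ that agrees with a single community $V_a$ up to $o(n)$ nodes. Its final parts $F$ satisfy $\sum_F\mathbf 1_F^TB\mathbf 1_F\ge\mathbf 1_{g'}^TB\mathbf 1_{g'}$, because accepted splits raise the modularity. By (7) and $\bar K_{aa}>0$, this implies $\sum_F|F\cap V_a|^2\ge|V_a|^2-o(n^2)$. So one part contains all but $o(n)$ nodes of $V_a$.

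### D. The stopping regime

Suppose that $\tau<\tau^*(x)$. If $\mu=0$ the group is final, so assume $\mu>0$. Then $\psi\perp\mathbf 1$. Pass to a subsequence with $\mu/\Theta\to m$, and define
$$h=\sup\big\{-\langle z,w\rangle:\ \langle z,x\rangle>0,\ \ |z-\sqrt\tau P_a|<\sqrt2\text{ for some }a\big\}.$$
We have $\mu\ge B_{ii}-\hat r_i$ for each $i\in g$. Lemma 1(c) and (10) therefore give $m\ge h$.

If $\nu_S>0$, some point of $\sqrt\tau\,\mathcal W$ lies in one of the open balls above. Moving it slightly along $\zeta$ shows that $h>\sqrt\tau\nu_S$. If $\nu_S<0$, we use $m\ge0$ when $\tau>0$, and $h>0$ when $\tau=0$. In every case, with (4),
$$m>\sqrt\tau\,\nu_S,\qquad m+\sqrt\tau\,r_a>0\quad(a\in S). \tag{14}$$

Next consider the nodes whose diagonal entry is close to $\mu$:
$$H=\{i\in g:\mu+\hat r_i\le\gamma\Theta\}.$$
For $i\in H$, the point $z=z_i+3\gamma\zeta$ has $\langle z,x\rangle>0$ and $-\langle z,w\rangle>h$. It therefore lies outside all the open balls, so $|\xi_i|\ge\sqrt2-3\gamma|\zeta|$. By Lemma 1(b), for every $\delta>0$ there is a fixed $\gamma>0$ such that
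$$|H|\le n^{\delta}. \tag{15}$$

The eigenvector $\psi$ localizes on $H$, and its signs elsewhere do not distinguish the communities. More precisely, there are numbers $\varphi=\varphi_n\in[c,1-c]$ such that
$$\frac{|g_+\cap V_a|}{|V_a|}=\varphi+o(1)\qquad\text{for every }a\in S. \tag{16}$$
This is proved in Appendix C. By (7) and (16),
$$\mathbf 1_{g_+}^TB\mathbf 1_{g_-}=\theta n\big[\varphi(1-\varphi)\langle\mathbf 1_S,\mathcal B\mathbf 1_S\rangle+o(1)\big]>0 .$$
The split is rejected, which completes the proof of Theorem 1.

## III. Performance Evaluation

### A. Communities of equal size

The usual benchmark has $K=I$ and $|V_a|=n/k$. Here $\kappa=1/k$ has multiplicity $k-1$, so the noise chooses the direction of the first eigenvector. We show in Appendix D that, up to sign,
$$\hat x\text{ converges in law to a uniform unit vector of }\mathbf 1^\perp\subset\mathbb R^k. \tag{17}$$
Say that the method *succeeds* if each community differs from some output group in at most $\delta n$ nodes, where $\delta>0$ is small and fixed.

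**Theorem 2.** *Let $K=I$ and $|V_a|=n/k$, and let $x$ be uniform as in (17).*

*(a) The method returns exactly two groups with probability at least $\Pr[\tau_c(x)>\tau]-o(1)$. The quantity $\Pr[\tau_c(x)>\tau]$ equals $1$ at $\tau=0$ and tends to $1$ as $\tau\downarrow0$.*

*(b) For $k=3$, the probability of success tends to $F(\tau)$, and the probability of exactly two groups tends to $1-F(\tau)$. Here $F(0)=0$, $F(\tau)=1$ for $\tau\ge3$, and*
$$F(\tau)=\frac6\pi\operatorname{arccot}\left(\frac{\sqrt3}2+3\sqrt{\frac1\tau-\frac14}\right),\qquad0<\tau<3 .$$

*Proof.* We have $\nu_S=\pi(S)/k$ when $|S|\ge2$. Thus almost every $x$ is regular and has $\tau_c(x)>0$.

Take a compact set of regular $x$ with $\tau_c(x)>\tau$. For large $n$, every graph in $\Omega_n$ whose $\hat x$ lies in a sufficiently small neighborhood of this set yields two groups. Otherwise a convergent subsequence would contradict Section II. Now (17) and inner regularity give (a). The same argument applies to success when $k=3$ and $\tau_c(x)<\tau$.

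For $k=3$, choose the sign and labels so that $S=\{1,2\}$. Measure lengths in the plane $\mathbf 1^\perp$ in units of $\sqrt2/3$. Then
$$P_{1,2}=\big(\tfrac12,\pm\tfrac{\sqrt3}2\big),\qquad P_3=-w=(-1,0).$$
By symmetry, $x$ has direction $(\cos\vartheta,\sin\vartheta)$ with $\vartheta$ uniform on $(0,\pi/6)$.

Since $\nu_S=2/9$, the wedge is $\{z_1\le-1,\ z_2\ge-z_1\cot\vartheta\}$. Its nearest point to each $P_a$ is its apex $(-1,\cot\vartheta)$, and the smallest distance is that from $P_1$. Hence
$$\tau_c(x)=\frac{9}{\frac94+\big(\cot\vartheta-\frac{\sqrt3}2\big)^2},$$
which increases from $0$ to $3$. Solving $\tau_c(x)<\tau$ for $\vartheta$ gives (b). ∎

### B. Dependence on the community sizes

Let $k=3$, $K=I$ and $\pi_1>\pi_2>\pi_3$. Then $\kappa\in(\pi_2,\pi_1)$ is simple and $x_a\propto1/(\kappa-\pi_a)$, so $S=\{2,3\}$. Let $\pi$ approach $(\frac{1-t}2,\frac{1-t}2,t)$ with $t<1/3$. In the limit,
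$$x\propto(-1,1,0),\qquad \bar K_{23}=-\tfrac32t(1-t),\qquad \nu_S+r_3=\tfrac32t(1-t).$$
Thus $S$ is divisible, and $P_3-3(\mathbf 1_{\{3\}}-t\mathbf 1)$ belongs to the limiting wedge. By (5),
$$\liminf\tau_c\ge\frac{2}{9t(1-t)} .$$
The threshold can therefore be made arbitrarily large by changing only the community sizes.

### C. The complete recursion

The *noiseless run* starts from $\{1,\dots,k\}$ and repeatedly replaces each divisible set $S$ by $S_+$ and $S_-$. Call it *nondegenerate* if every set it meets satisfies one of two conditions:

- $\nu_S<0$; or
- $\nu_S>0$ is simple, its eigenvector has no zero entry, and $\langle\mathbf 1_{S_+},\mathcal B\mathbf 1_{S_-}\rangle\ne0$.

**Theorem 3.** *If the noiseless run is nondegenerate, there is a finite $\tau_1$ such that, for $\tau>\tau_1$, the method returns exactly the output of the noiseless run with high probability.*

This is proved in Appendix E. Together with Theorem 1, it shows that $\log n$ is the correct order of the signal-to-noise ratio needed by the whole recursion, whenever both theorems apply and the noiseless run has more than two parts.

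## IV. Conclusion

Repeated spectral modularity bisection needs a signal-to-noise ratio of order $\log n$ to get past two communities, with the sharp constant given by (5). Its verdict that a group is indivisible is therefore not evidence that the group lacks community structure.

The loss comes from the diagonal term in (1). For example, let $g$ consist of two communities with $\nu_S>0$, up to $o(n)$ nodes, and replace $B^{(g)}$ by the compression of $B$ to zero-sum vectors on $g$. Then (7) and the Davis–Kahan theorem show that the two communities are separated throughout the range (3).

We have not determined the sharp constants for the third and later rounds. The results also do not cover the optional vertex-moving stage, subpolynomial degrees, or $\lambda^2=O(\log\log n)$.

## Appendix A: Proof of Lemma 1

Theorem 5.2 of [5] states the following for a graph with independent edges. If $n\max p_{ij}\le d'$ and $d'\ge\log n$, then for every fixed $r$ we have $\|A-\mathbb EA\|\le C_r\sqrt{d'}$ with probability at least $1-n^{-r}$. This gives (a).

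We will repeatedly use Bernstein's inequality in the following form. If a vector $f$ is independent of the $i$-th row $W_i$, then with probability at least $1-n^{-r}$,
$$|W_if|\le C_r\big(\omega\sqrt\rho\,\|f\|+\omega^2\|f\|_\infty\big). \tag{A1}$$

For fixed $i$, the variables $(W\mathbf 1_{V_b})_i$ are, up to $O(1)$, independent centered binomials with variances $(1+o(1))\pi_bd$. Since $\log n=o(d)$, the vector $\xi_i$ satisfies the moderate deviation principle with speed $\log n$ and rate $|\xi|^2/2$. Markov's inequality gives the first part of (b). The second follows from Bernstein's and Markov's inequalities.

For (c), fix $J\subset V_a$ of size $\lfloor n/\log^2n\rfloor$. By (A1), the entries of $W$ within $J$ contribute $o(1)$ to every $\xi_i$. Without those entries, the vectors $\xi_i$, $i\in J$, are independent. Each falls in a suitable smaller ball with probability at least $n^{-1+c}$, so with high probability at least one does. ∎

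## Appendix B: Proof of Lemma 2

We work on the event $\|W\|\le C\sqrt d$. Changing $(t/\theta,f)$ by $s$ changes $Y$ by at most $Cs\sqrt n$ in norm. For the first two bounds we may therefore use a net of spacing $n^{-2}$. It suffices to treat a fixed $(t,f)$, with $2\eta$ in place of $\eta$, and with failure probability smaller than any prescribed power of $1/n$.

For a set of nodes $J$, let $W^J$ be $W$ with the rows and columns of $J$ deleted. Put $G^J=(t-W^J)^{-1}$, $Y^J=tG^Jf_{J^c}$ and $G=G^\emptyset$. Set these to zero when $\|W^J\|>C\sqrt d$. Then $\|Y^J-f_{J^c}\|\le C\sqrt n/\lambda$ on our event, and block inversion gives
$$Y_{J^c}=Y^J+G^JW_{J^cJ}Y_J, \tag{B1}$$
$$tf_J+W_{JJ^c}Y^J=\big(t-W_{JJ}-W_{JJ^c}G^JW_{J^cJ}\big)Y_J. \tag{B2}$$

*The first bound.* Take $J=\{i\}$. By (B1), $\|Y^i\|_\infty\le2\|Y\|_\infty$. The right side of (B2) is $t(1+O(\lambda^{-2}))Y_i$. By (A1), $|W_if|\le C\Theta$ and
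$$|W_i(Y^i-f)|\le C\Theta/\lambda+C\omega^2(1+\|Y\|_\infty).$$
Maximizing over $i$ gives
$$\|Y\|_\infty\le C\Theta/|t|\le C\omega, \tag{B3}$$
and substituting back gives the first bound. The proof of (B3) also works for complex $t$ with $|t|\asymp\theta$ and for any bounded $f\in\mathbb R^k$.

*The influence of one node.* For $l\ne i$ we have $G_{li}=G_{ll}\,W_lG^l\mathbf 1_{\{i\}}$, so (A1) gives $|G_{li}|\le C\omega^2/t^2$. By (B1), $Y_l-Y_l^i=G_{li}Y_i/G_{ii}$, and $G_{ii}\asymp1/t$. Therefore
$$\max_{l\ne i}|Y_l-Y^i_l|\le\eta. \tag{B4}$$

*Entries near zero.* Let $U=\{l:|Y_l|\le4\eta\}$ and $N=\lceil\log^2n\rceil$, and fix a set $J$ of size $N$. Suppose that (B3) holds and $J\subseteq U$. Then (B1) gives $\|Y^J\|_\infty\le C\omega$, and (B2) gives
$$|tf_l+W_{lJ^c}Y^J|\le\log^4n\qquad\text{for all }l\in J. \tag{B5}$$

Condition on any $W^J$ for which $\|Y^J\|_\infty\le C\omega$ and $\|Y^J-f_{J^c}\|\le C\sqrt n/\lambda$. The $N$ events in (B5) are then independent. Divide $J^c$ into two sets, each containing at least $n/3$ coordinates where $|Y^J|\ge\delta/2$. This divides the sum in (B5) into two independent sums, each with variance of order $d$.

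For (B5) to hold, one of these sums must have modulus at least $\delta t/3$. By Bernstein's inequality this has probability at most $e^{-c\lambda^2}$. The other must then lie in a prescribed interval of length $2\log^4n$. By the Berry–Esseen theorem this has probability at most $C\log^4n/\sqrt d$.

By (3), each event in (B5) thus has probability at most $d^{-1/2}$. The expectation of $\binom{|U|}{N}$, restricted to the events above, is consequently at most $\binom nNd^{-N/2}$. Markov's inequality gives $|U|\le8n/\sqrt d$, except with probability $e^{-N}$.

*The second bound.* The sets $g^i=\{Y^i>0\}$ and $U^i=\{|Y^i|\le3\eta\}$ are independent of $W_i$. By (B4),
$$g\triangle g^i\subseteq U^i\cup\{i\},\qquad U^i\subseteq U .$$
Chernoff's bound gives
$$\sum_{l\in U^i}|W_{il}|\le C(\rho|U^i|+\log n)\le C\sqrt d\le C\Theta/\lambda .$$
Moreover $|g^i\triangle g^0|\le Cn/\lambda^2$, so (A1) gives $|W_i(\mathbf 1_{g^i}-\mathbf 1_{g^0})|\le C\Theta/\lambda$. Adding the two estimates proves the second bound.

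*The third bound.* By (B2), $|Y_i-f_i|\ge\delta/4$ forces $|W_iY^i|\ge c\theta$. On the event (B3), this has probability at most $e^{-c\lambda^2}$.

Take a net of spacing $e^{-c'\lambda^2}$, where $(k+1)c'<c/2$. By Markov's inequality, with high probability there are at most $ne^{-c\lambda^2/2}$ such nodes at every net point. Passing to arbitrary parameters produces at most $Cne^{-2c'\lambda^2}$ further nodes with $|Y_i-f_i|\ge\delta/2$. All other nodes lie outside $g\triangle g^0$. ∎

## Appendix C: Proof of (16)

Put $L=\lceil\epsilon/(1-\epsilon)\rceil$ and $c_0=\frac12[\epsilon-(L-1)(1-\epsilon)]$. Then $0<c_0\le(1-\epsilon)/2$ and
$$\rho d^L\ge c,\qquad \rho d^{L-1}\le Cn^{-2c_0}. \tag{C1}$$
Let $\phi_{ab}=\mathbf 1_{V_a}\circ W\mathbf 1_{V_b}$. With $q=\lceil\log\log n\rceil$, fix a partition $J_1,\dots,J_q$ of the nodes that divides every community as evenly as possible.

For a set of nodes $T$, let $\mathcal E_T$ be the span of the vectors $u$ and $\mathbf 1_{V_b\setminus T}\circ Wu$, where $u$ is supported on $T$ and $b\le k$. Write $f^{(s)}$ for $f$ with its entries on $J_s\setminus T$ set to zero.

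Finally, let $Z^a(f)=\sum_lZ^a_lf_l$. Here the $Z^a_l$ are auxiliary independent variables, and $Z^a_l$ is a centered Bernoulli$(p_{ab})$ variable for $l\in V_b$. Probabilities involving $Z^a$ refer only to these variables.

**Lemma 3.** *With high probability the following hold.*

*(a) $\|W_{J_sJ_s}\|\le C\sqrt{d/q}$ and $\|W\phi_{ab}\|_\infty\le C\Theta^2$ for all $s,a,b$.*

*(b) Every set $U$ with $|U|\le n^{-c_0}/\rho$ spans at most $C_0|U|$ edges. At most $|U|dn^{-c_0/2}$ nodes outside $U$ have two or more neighbors in $U$.*

*(c) For all $T$ with $|T|\le n/\log^2n$, all $f\in\mathcal E_T$, all $s,a$ and all real $t$, the fraction of nodes $j\in(J_s\cap V_a)\setminus T$ with $(Wf^{(s)})_j\le t$ is within $1/q$ of $\Pr[Z^a(f^{(s)})\le t]$.*

*Proof.* The first bound in (a) follows from the norm estimate in Appendix A. For the second, separate the contribution of node $i$ to $W\mathbf 1_{V_b}$. Its contribution to $(W\phi_{ab})_i$ is at most $\sum_lW_{il}^2\le Cd$. The diagonal term is $O(\Theta)$, and (A1) bounds the remainder by $C\Theta^2$.

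For (b), sum the following bounds over $u=|U|$. The probability that some set of size $u$ spans $C_0u$ edges is at most $[n(Cu\rho)^{C_0}]^u\le n^{-u}$, for a large integer $C_0$. For a fixed $U$, the number of outside nodes with two neighbors in $U$ is dominated by a binomial variable of mean $Cudn^{-c_0}$. It exceeds $udn^{-c_0/2}$ with probability at most $\exp(-udn^{-c_0/2})\le n^{-2u}$, and there are at most $n^u$ sets.

For (c), fix $T,s,a$, and condition on the graph induced on the complement of $J_s\setminus T$. This determines the space $\{f^{(s)}:f\in\mathcal E_T\}$, whose dimension is at most $(k+1)|T|$. The relevant parts of the rows $W_j$ are still independent and identically distributed.

For $N$ samples and a class of VC dimension $V$, the Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation above $\delta$ by $8(N+1)^Ve^{-N\delta^2/32}$ [19, Chs. 12–13]. Apply it to half-spaces, with $V\le(k+1)|T|+1$, $N\ge cn/q$ and $\delta=1/q$. A union bound over $T,s,a$ gives failure probability at most $\exp(Cn/\log n-cn/q^3)\to0$. ∎

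We now return to the deterministic setting of Section II D. Let $T$ consist of $g\triangle g^0$, the nodes with $|\xi_i|\ge\omega^{-1/2}$, and the $\lceil n^{(1+\epsilon)/2}\rceil$ nodes where $|\psi_i|$ is largest. Then $|T|/n$ is negligible.

Write $\psi=u+v$, with $u$ supported on $T$ and $v$ on $g\setminus T=g^0\setminus T$. By the choice of $T$ and by (10),
$$\|v\|_\infty\le n^{-(1+\epsilon)/4}=\sqrt\rho\cdot\mathsf{neg}, \tag{C2}$$
$$\mu+\hat r_j=\big(m+\sqrt\tau r_a+o(1)\big)\Theta\qquad(j\in V_a\setminus T). \tag{C3}$$

**Step 1: The community signal has almost no effect on $\psi$.** Define
$$\bar\psi_a=\frac{\mathbf 1_{V_a}^T\psi}{\pi_a\sqrt n}\quad(a\in S),\qquad \chi=\max_{a,b}\frac{|\phi_{ab}^T\psi|}{\sqrt{dn}}.$$
The corresponding averages for $a\notin S$ are negligible. Summing (11) over $V_a\cap g$ gives
$$\mu\,\mathbf 1_{V_a}^T\psi+(\mathbf 1_{V_a}\circ B\mathbf 1_g)^T\psi=(B\mathbf 1_{V_a\cap g})^T\psi .$$
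Replacing $g$ by $g^0$ costs at most $2\|B\|\sqrt{|g\triangle g^0|}=\Theta\sqrt n\cdot\mathsf{neg}$. Substituting (8) and dividing by $\pi_a\Theta\sqrt n$, we obtain
$$(m-\sqrt\tau\mathcal M_S)\bar\psi=o(|\bar\psi|)+O(\chi/\omega)+\mathsf{neg}.$$
The constant component of $\bar\psi$ is negligible because $\psi\perp\mathbf 1$. On its complement, the operator on the left is invertible by (14). Hence $|\bar\psi|\le C\chi/\omega+\mathsf{neg}$, and (6) gives
$$\|R\psi\|\le C\sqrt d\,(\chi+\mathsf{neg}). \tag{C4}$$

We have $\|\phi_{ab}\|_\infty\le C\Theta$ and $\|\phi_{ab}\|\le C\sqrt{dn}$. So $u$ contributes a negligible amount to $\chi$, and $\chi\le C\|v\|+\mathsf{neg}$. To improve this, define
$$v^0=\sum_{a\in S}\frac{\mathbf 1_{V_a\setminus T}\circ Wu}{(m+\sqrt\tau r_a)\Theta}.$$
On $g\setminus T$, equation (11) reads $(\mu+\hat r)\circ v=Wu+Wv+R\psi$. By (C3) and (C4),
$$\|v-v^0\|=o(\|v\|)+\mathsf{neg}. \tag{C5}$$
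Lemma 3(a) gives
$$|\phi_{ab}^Tv^0|\le\frac C\Theta\Big(|(W\phi_{ab})^Tu|+\|\mathbf 1_T\circ\phi_{ab}\|\,\|Wu\|\Big)\le C\Theta\sqrt{|T|}=\sqrt{dn}\cdot\mathsf{neg}.$$
Thus $\chi=o(\|v\|)+\mathsf{neg}$, and (C4) improves to
$$\|R\psi\|=\sqrt d\,\big(o(\|v\|)+\mathsf{neg}\big). \tag{C6}$$

**Step 2: Expansion around $H$.** By (15), choose $\gamma$ so that $|H|\le n^{c_0/4}$. Let $D$ be diagonal, with entries $1/(\mu+\hat r_j)\asymp1/\Theta$ on $g\setminus H$ and zero elsewhere. With $\psi_H=\mathbf 1_H\circ\psi$, equation (11) becomes
$$\psi=\psi_H+DW\psi+DR\psi,\qquad \|DW\|\le C/\omega .$$
It follows that $\|\psi_H\|\to1$ and that, in Euclidean norm,
$$\psi=\sum_{\ell=0}^L(DW)^\ell\psi_H+O\big(\omega^{-L-1}+\|v\|/\omega\big). \tag{C7}$$

We claim that $(DW)^\ell\psi_H=X_\ell+F_\ell+\mathsf{neg}$ in norm for $0\le\ell\le L$, where
$$|\operatorname{supp}X_\ell|\le Cn^{c_0/4}d^{\ell-1},\qquad |\operatorname{supp}F_\ell|\le Cn^{c_0/4}d^{\ell},$$
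$$\|F_\ell\|_\infty\le C\Theta^{-\ell},\qquad \|F_\ell\|\asymp\omega^{-\ell}.$$
For $\ell=0$, take $X_0=0$ and $F_0=\psi_H$.

Suppose the claim holds for some $\ell<L$. By (C1), both supports have size $o(n^{-c_0}/\rho)$. The entries of $A-W$ are $O(\rho)$, so
$$\|(A-W)(X_\ell+F_\ell)\|\le C\sqrt d\,n^{-c_0/2}.$$
We may therefore replace the next factor $W$ by $A$.

Let $U=\operatorname{supp}F_\ell$. Let $U'$ consist of $U$ and all nodes with more than $3C_0$ neighbors in $U$. Then $|U'|\le2|U|$, since otherwise $U$ together with $|U|$ of the added nodes would violate Lemma 3(b). Define
$$F_{\ell+1}=\mathbf 1_{(U')^c}\circ DAF_\ell,\qquad X_{\ell+1}=DAX_\ell+\mathbf 1_{U'}\circ DAF_\ell .$$
All degrees are $O(d)$, and each entry of $F_{\ell+1}$ involves at most $3C_0$ entries of $F_\ell$. This gives the support bounds and both upper bounds on $F_{\ell+1}$.

For the lower bound, every node has at least $cd$ neighbors in $g\setminus H$. This follows from $\hat r=B\mathbf 1_g=O(\Theta)$, the definition of $B$, and $|H|=o(d)$. By Lemma 3(b), at most $C|U|dn^{-c_0/2}$ edges from $U$ end in $U$ or at a node with a second neighbor in $U$. Keeping only the other edges, we get
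$$\Theta^2\|F_{\ell+1}\|^2\ge cd\|F_\ell\|^2-C|U|dn^{-c_0/2}\|F_\ell\|_\infty^2\ge(c-Cn^{-c_0/4})\,d\,\omega^{-2\ell}.$$
This proves the claim.

Put $X=X_L+\sum_{\ell<L}(X_\ell+F_\ell)$. It has bounded norm and at most $n^{-c_0}/\rho\le n^{(1+\epsilon)/2}$ nonzero entries. Since $T$ contains the largest entries of $\psi$, we have $\|v\|\le\|\psi-X\|$. Then (C7) gives first $\|v\|\le C\omega^{-L}$, and next
$$\psi=X+F_L+O(\omega^{-L-1}),\qquad \|F_L\|_\infty\le C\sqrt\rho\,\|F_L\|, \tag{C8}$$
where the last inequality uses (C1).

**Step 3: Both signs have positive probability.** With probability $1-o(1)$, all the Bernoulli variables on the support of $X$ vanish. In that case $|Z^a(X)|\le C\sqrt\rho\,n^{-c_0/2}$.

By (C8), $Z^a(F_L)$ has variance of order $\rho\omega^{-2L}$, and its fourth moment is at most $C$ times its squared variance. The remainder in (C8) contributes variance $O(\rho\omega^{-2L-2})$. Apply the Paley–Zygmund inequality to the positive and negative parts of the centered variable $Z^a(F_L)$. For both signs, this gives
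$$\Pr\big[\pm Z^a(\psi)\ge c\sqrt\rho\,\omega^{-L}\big]\ge c. \tag{C9}$$

We deduce that for all large $n$,
$$\|v\|\ge\omega^{-L-2}. \tag{C10}$$
Otherwise (C9) would also hold for $Z^a(u)$, with a smaller constant. Lemma 3(c) with $f=u$ would then give $\|v^0\|\ge c\omega^{-L-1}$, contradicting (C5).

**Step 4: The frequency of each sign is the same in every community.** Put $\sigma=\sqrt{\rho(1-\rho)}\,\|v\|$ and $f=u+v^0\in\mathcal E_T$. By (C5), (C6) and (C10),
$$\|\psi-f\|=o(\|v\|),\qquad \|B\psi-Wf\|=o(\sqrt n\,\sigma).$$
Lemma 3(a) gives
$$\sum_s\|\mathbf 1_{J_s}\circ W(f-f^{(s)})\|^2\le \frac{Cd}{q}\|v^0\|^2=o(n\sigma^2).$$
Thus $(B\psi)_j=(Wf^{(s)})_j+o(\sigma)$ for all but $o(n)$ nodes $j$, where $J_s$ is the part containing $j$. Since $\sum_s\|f-f^{(s)}\|^2=\|v^0\|^2$, we also have $\|f^{(s)}-\psi\|=o(\|v\|)$ for all but $o(q)$ indices $s$.

On $g\setminus T$, the signs of $\psi_j$ and $(B\psi)_j$ agree, by (11), (14) and (C3). Lemma 3(c) and Chebyshev's inequality now show that for some $\delta_n\to0$ and all $a\in S$,
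$$\Pr[Z^a(\psi)>\delta_n\sigma]-o(1)\le\frac{|g_+\cap V_a|}{|V_a|}\le\Pr[Z^a(\psi)>-\delta_n\sigma]+o(1). \tag{C11}$$

The variables $Z^a(u)$ and $Z^a(v)$ are independent. By (C2), (C10) and the Berry–Esseen theorem, the distribution function of $Z^a(v)/\sigma$ converges uniformly to the standard normal distribution function $\Phi$. Both sides of (C11) therefore equal $\mathbb E\,\Phi(Z^a(u)/\sigma)+o(1)$.

It remains to compare two values of $a$. Their Bernoulli vectors on $T$ have relative entropy at most $C\lambda^2|T|/n=o(1)$, so they can be coupled to agree with probability $1-o(1)$. The centerings of the two sums differ by at most $C\theta\sqrt{|T|}/n=\sqrt\rho\cdot\mathsf{neg}=o(\sigma)$. Hence $\mathbb E\,\Phi(Z^a(u)/\sigma)$ is independent of $a$ up to $o(1)$. By (C9) and (C11), it is bounded away from $0$ and $1$. This proves (16). ∎

## Appendix D: Proof of (17)

We reduce the degenerate eigenvalue to a small Gaussian matrix, as in the theory of deformed Wigner matrices [20]. Let $Q$ be the $n\times k$ matrix of normalized community indicators. Put $G(t)=(t-W)^{-1}$ and
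$$\Psi(t)=Q^T\big[t^2G(t)-t-W\big]Q .$$
Let $\Psi^\circ$ be $\Psi$ minus its orthogonal projection onto the span of $I$ and $\mathbf 1\mathbf 1^T$. By symmetry among the communities, $\mathbb E\Psi^\circ(t)=0$ for nonreal $t$.

Take $|t|=\theta/(2k)$ with $|\operatorname{Im}t|\ge1/n$. Let $f,f'$ be columns of $Q$, and put $Y=tGf$ and $Y'=tGf'$. Except with arbitrarily small polynomial probability, $\|Y-f\|\le C/\lambda$ and, by (B3), $\|Y\|_\infty\le C\omega/\sqrt n$. The same holds for $Y'$. By the resolvent identity, switching the edge $ij$ then changes the corresponding entry of $\Psi$ by
$$\pm\big(Y_iY'_j+Y_jY'_i-f_if'_j-f_jf'_i\big)+O\big(\omega^2/(n\theta)\big).$$
The squared moduli of these changes sum to $O(\lambda^{-2})$. On the exceptional event we use $\|G(t)\|\le n$. The Efron–Stein inequality yields $\mathbb E\|\Psi^\circ(t)\|^2\le C\rho/\lambda^2$.

The function $\Psi^\circ$ is analytic for $|t|>\|W\|$ and vanishes at infinity, while $\Lambda\sim\theta/k$. Cauchy's formula therefore bounds $\|\Psi^\circ(\Lambda)\|$ by a constant times its average norm on the circle $|t|=\theta/(2k)$. The omitted arcs contribute $O(1/n)$. Thus $\Psi^\circ(\Lambda)=o_P(\sqrt\rho)$.

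Let the columns of $E$ be an orthonormal basis of the block-constant vectors orthogonal to $\mathbf 1$. Write $G=G(\Lambda)$ and $\Gamma=E^TGE$. We have shown that
$$\Lambda^2\Gamma=(\text{scalar})\,I+E^TWE+o_P(\sqrt\rho),\qquad E^TG\mathbf 1=O_P(\sqrt d/\theta^2). \tag{D1}$$
After subtraction of its scalar mean, $E^TWE/\sqrt{\rho(1-\rho)}$ converges to a GOE matrix of order $k-1$, by the central limit theorem. The largest eigenvalue of that matrix is almost surely simple, and its eigenvector is uniform. It remains to show that $e=E^Ty$ is asymptotically the leading eigenvector of $\Gamma$.

In the present case, (9) reads $y=(\theta/k)GEe+\beta\Lambda G\mathbf 1-\alpha\mathbf 1$, where $\beta=\langle\hat x,\mathbf 1\rangle=o_P(1)$. Also $\|e\|\sim\sqrt n$. Multiplying by $E^T$ and using (D1) gives
$$\|\Gamma e-(k/\theta)e\|=o_P(\sqrt\rho/\theta^2)\,\|e\|. \tag{D2}$$

Let $e'$ be a unit leading eigenvector of $\Gamma$, with eigenvalue $\gamma'\asymp1/\theta$, and put $f=GEe'$. Then $\mathbf 1^Tf=O_P(\sqrt d/\theta^2)$ and $\mathbf 1^TWf=\Lambda\mathbf 1^Tf$. By (6),
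$$0\ge f^T(B-\Lambda)f=\frac\theta k\gamma'^2-\gamma'+O_P\Big(\frac{\rho}{\theta^3}+\frac1{n\theta^2}\Big).$$
Hence $\gamma'\le k/\theta+o_P(\sqrt\rho/\theta^2)$. By (D1), the top spectral gap of $\Gamma$ is of order $\sqrt\rho/\theta^2$ in probability. With (D2), this shows that $e/\|e\|=\pm e'+o_P(1)$, which proves (17). ∎

## Appendix E: Proof of Theorem 3

It suffices to show, for each set $S$ in the noiseless run, that the method acts correctly on the deterministic group $g=\bigcup_{a\in S}V_a$. The constants below do not depend on $\tau$.

By (8), $\hat r_j=\theta r_a+O(\Theta)+o(\theta)$ for every $j\in V_a$. As in Section II C, $\mu\ge(\max(\nu_S,0)-o(1))\theta$. For large $\tau$, (4) therefore gives (12), and hence (13) with $\nu'\ge\max(\nu_S,0)$.

If $\nu_S<0$ and $\mu>0$, then $x'$ is orthogonal to the constants and $\nu'\ge0$, a contradiction. So in this case $g$ is final.

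Now let $\nu_S>0$, and rescale so that $\|\psi\|=\sqrt n$. By (6) and (11), on $g$,
$$\big[\operatorname{diag}(\theta f_1+Wf_2)-W_{gg}\big]\psi=\theta f_3+Wf_4, \tag{E1}$$
where $f_1,\dots,f_4\in\mathbb R^k$ are bounded. On $S$ we have $f_1\to\nu_S+r$ and $f_3\to(\nu_S+r)\circ x'$.

Fix bounded parameters with $f_1\ge c$ on $S$, and let $\psi$ solve (E1). Let $\psi^{[i]}$ solve the same equation with row and column $i$ of $W$ set to zero. For large $\tau$, both coefficient matrices are at least $c\theta I/4$. Equation (E1) gives $|W_i\psi|\le C\theta(1+\|\psi\|_\infty)$ for $i\in g$. Subtracting the two equations then yields
$$\|\psi-\psi^{[i]}\|\le C(1+\|\psi\|_\infty).$$
Since $\|\psi^{[i]}\|\le C\sqrt n$, inequality (A1) gives
$$|W_i\psi|\le C\Theta+C\sqrt d\,(1+\|\psi\|_\infty).$$
Inserting this in (E1) shows that $\|\psi\|_\infty\le C$, and therefore $\max_{i\in g}|W_i\psi|\le C\Theta$. A net of spacing $n^{-3}$ makes this bound uniform in the parameters, so it holds for the actual eigenvector.

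For every $j\in V_a$ with $a\in S$, we conclude that
$$(\mu+\hat r_j)\psi_j=\theta\big[(\nu_S+r_a)x'_a+O(\tau^{-1/2})+o(1)\big].$$
For large $\tau$, every sign agrees with that of $x'_a$. By (7) and nondegeneracy, the test (2) has the same outcome as in the noiseless run. ∎
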